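\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Generalized maximum likelihood estimation of the mean of many fixed parameters. Efficiency in scalar exponential families with slowly growing samples.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\theta_1,\dots,\theta_n$ be arbitrary fixed parameters in a compact subset of a regular exponential family, and let $Y_i$ be the average of $\kappa$ observations with mean $\theta_i$. The quantity of interest is $n^{-1}\sum\eta(\theta_i)$. We study its plug-in estimator based on the Generalized Maximum Likelihood Estimator (GMLE) of Kiefer and Wolfowitz, which treats the $\theta_i$ as a sample from an unknown distribution.

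For scalar parameters and analytic $\eta$, we prove that this estimator attains the Cram\'er--Rao bound of the fixed-parameter model, at the rate $(n\kappa)^{-1/2}$, whenever $n\to\infty$ and $\kappa/\log n\to\infty$. Ordinary maximum likelihood generally needs $\kappa/n\to\infty$. For scalar parameters, $\kappa$ at least a large multiple of $\log n$, and H\"older balls of order $s>5/2$, the same estimator has the minimax rate, and it is efficient whenever any estimator can be efficient over the ball. Both results follow from a finite-sample inequality that compares the GMLE with the sample mean of an arbitrary square integrable statistic.

The restriction to scalar parameters is necessary. In the normal family there are arrays for which efficiency fails in dimension two, and for which the rate fails in dimension three and higher.
\end{abstract}

\section{Introduction}

Let $\theta_1,\dots,\theta_n\in\mathbb R^d$ be unknown constants. For each $i$ we have $\kappa$ observations from an exponential family, with mean $\theta_i$ and covariance matrix $V(\theta_i)$. All the observations are independent. The average in group $i$ is $Y_i$, and its density is $f(y\mid\theta_i)$. Let $G^n$ be the empirical distribution of the $\theta_i$, and write $\eta_G=\int\eta\,dG$. Our target is
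$$\eta_{G^n}=\frac1n\sum_i\eta(\theta_i).$$
Its Cram\'er--Rao bound is $\sigma_n^2/(n\kappa)$, the variance of $L_n(\eta)$, where
$$L_n(\eta)=\frac1n\sum_i\nabla\eta(\theta_i)\cdot(Y_i-\theta_i),\qquad \sigma_n^2=\int\nabla\eta^{T}V\,\nabla\eta\,dG^n .$$
We call an estimator \emph{efficient} if it equals $\eta_{G^n}+L_n(\eta)+o_P\bigl((n\kappa)^{-1/2}\bigr)$.

Take for instance $Y_i\sim N(\theta_i,1/\kappa)$ and $\eta(\theta)=\theta^2$. The maximum likelihood estimator $n^{-1}\sum Y_i^2$ has bias $1/\kappa$, so it is efficient only if $n=o(\kappa)$. This is the incidental parameter problem of Neyman and Scott (1948). Here the bias can be subtracted. For a general $\eta$ it is a series in $1/\kappa$, and removing $k$ terms extends the range to $n=o(\kappa^{2k+1})$.

\medskip
\noindent{\bf The GMLE with fixed parameters.}
Put $f_G(y)=\int f(y\mid\theta)\,dG(\theta)$. A GMLE $\hat G$ maximizes $\prod_if_G(Y_i)$ over all distributions $G$ on the parameter space (Kiefer and Wolfowitz, 1956). Greenshtein and Ritov (2022), henceforth GR, proposed $\eta_{\hat G}$ as an estimator of $\eta_{G^n}$, and supported it by a theorem on the weak convergence of $\hat G-G^n$ to zero. They also found two exact identities: $\eta_{\hat G}$ is the average of the empirical Bayes estimates of the $\eta(\theta_i)$, and the mean of $\hat G$ is the mean of the $Y_i$. They left open how accurate $\eta_{\hat G}$ is.

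There is a reason to doubt that it can be efficient. The likelihood being maximized is that of random $\theta_i$. In that model the standard error for a mean is of order $n^{-1/2}$, larger by the factor $\sqrt\kappa$ than the one we seek.

We show that for scalar parameters in a compact set, and analytic $\eta$, the GMLE is nevertheless efficient for every array, throughout the range $n=e^{o(\kappa)}$ (Corollary \ref{cor:eff}). Thus it removes the incidental parameter bias to all orders, with no tuning and with one $\hat G$ for all $\eta$. No estimator can do this in general if $\kappa$ is a small multiple of $\log n$. Now let $\kappa$ exceed a large multiple of $\log n$, and let $\eta$ range over a H\"older ball of order $s>5/2$ on the line. Then efficient estimation is possible if and only if
$$n=o\bigl(\kappa^{s-1}(\log n)^s\bigr),$$
and the GMLE is efficient in exactly this range (Corollary \ref{cor:holder}). In dimension two and higher, efficiency for every array is false (Theorem \ref{thm:dim}).

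The main step is a quantitative form of the identities of GR. In an exponential family, $Y$ attains the Cram\'er--Rao bound for its own expectation. For any other statistic, the GMLE reproduces the sample mean up to an error governed by the \emph{excess} of the variance over that bound (Theorem \ref{thm:main}). For suitable estimators of a smooth $\eta$ the excess is of order $\kappa^{-2}$, while the variance is of order $\kappa^{-1}$.

Estimators with small bias, built for a given $\eta$, are well known. See Hahn and Newey (2004) and Dhaene and Jochmans (2015) for corrections of finite order, and Beyhum et al.\ (2026) for an infinitely iterated one. Lepski et al.\ (1999) and Cai and Low (2011) estimate a polynomial approximation of $\eta$ without bias, and obtain lower bounds by matching moments. We use both of their devices in the proofs. Arellano and Bonhomme (2009) relate the first order bias of random effects estimators to the fit of the assumed mixing family. On fixed versus random nuisance parameters in general, see Pfanzagl (1993).

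For the GMLE itself, Zhang (2009) and Jiang and Zhang (2009) bound the Hellinger distance between $f_{\hat G}$ and $f_{G^n}$ for fixed normal means. We follow them in using $f_{G^n}$ as the average density of the observations. A Hellinger bound alone gives no error smaller than $n^{-1/2}$ for $\eta_{\hat G}$. Vinayak et al.\ (2019) obtain Wasserstein rates for binomial mixtures. Root-$n$ results for functionals, such as those of Lambert and Tierney (1984) and Zhang and Volgushev (2026), concern a fixed kernel and iid parameters, as do the consistency results of Greenshtein and Ritov (2026). We know of no earlier result for a nonlinear $\eta$ that gives the accuracy of the GMLE at the scale $(n\kappa)^{-1/2}$.

Section 2 gives examples. Section 3 contains the results and their proofs. Section 4 derives a confidence interval. Two lemmas are proved in the Appendix.

\section{Examples}

\begin{example}
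Let $\kappa Y_i\sim B(\kappa,\theta_i)$, where $\theta_i$ is the response probability in stratum $i$ and is bounded away from 0 and 1. The mean non-response weight corresponds to $\eta(\theta)=1/\theta$. It has no unbiased estimator, and $G$ is not identifiable for any $\kappa$. By Corollary \ref{cor:eff}, every GMLE is efficient when $n\to\infty$ and $\kappa/\log n\to\infty$. The same holds for the mean log odds and the mean entropy.
\end{example}

\begin{example}
Let $Y_i\sim N(\theta_i,1/\kappa)$, with bounded scalar $\theta_i$. GR suggest that their identity for the mean extends to higher cumulants. Exact equality fails already for the second moment (Theorem \ref{thm:dim}). However, if $n\to\infty$ and $\kappa/\log n\to\infty$, each moment of $\hat G$ agrees with the unbiased moment estimator up to $o_P((n\kappa)^{-1/2})$.
\end{example}

\subsection{Sampling models}

In the models of GR, stratum $i$ has $K_i$ respondents, of whom $X_i\sim B(K_i,p_i)$ have some attribute. Under non-response $K_i\sim B(\kappa,\pi_i)$, and under post-stratification $K_i\sim Poisson(\kappa\pi_i)$. Both are exponential families with $d=2$, where
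$$Y_i=(X_i,\,K_i-X_i)/\kappa,\qquad\theta_i=(\pi_ip_i,\ \pi_i(1-p_i)).$$
The population proportion $n^{-1}\sum p_i$ corresponds to an analytic $\eta$, with $\sigma_n^2=n^{-1}\sum p_i(1-p_i)/\pi_i$.

Suppose that the $\theta_i$ stay in a compact set inside the parameter space. Theorem \ref{thm:analytic} has two consequences. First, for every array, the error of the GMLE is $O_P(\sqrt{\log n/(n\kappa)})$ when $C_0\log n\le\kappa\le n/\log n$, with $C_0$ a large constant. Second, if the $\theta_i$ lie on a fixed finite union of curves of finite length, the GMLE is efficient when $n\to\infty$ and $\kappa/(\log n)^3\to\infty$. In these ranges empty strata are rare. We do not treat bounded $\kappa$, unequal values of $\kappa$, or approximate maximization on a grid.

\section{Representations and asymptotic results}

{\bf Assumptions}
\begin{description}
\item[A1] A single observation has density $\exp(\beta\cdot x-\psi(\beta))$ with respect to a measure on $\mathbb R^d$ that is not concentrated on a hyperplane. The natural parameter space is open.
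\end{description}
The mean $\theta=\nabla\psi(\beta)$ then ranges over an open convex set $\Omega$, and $\beta(\theta)$ is analytic. We have $f(y\mid\theta)=\exp\{\kappa(\beta\cdot y-\psi(\beta))\}$ with respect to a suitable measure $\mu$. For $y\in\Omega$ and $a>0$, the set $\{\theta:f(y\mid\theta)\ge a\}$ is compact. See Brown (1986).
\begin{description}
\item[A2] All the $\theta_i$ belong to $\Theta$. The sets $\Theta$ and $\Theta_1$ are fixed compact convex subsets of $\Omega$ with non-empty interiors, and $\Theta$ lies in the interior of $\Theta_1$.
\item[A3] $n\ge3$ and $\kappa\ge C_0\log n$, for a sufficiently large constant $C_0$.
\end{description}
These assumptions hold throughout. The positive constants $c,C,C_0,C_1,\dots$ depend only on the family, on $\Theta$ and $\Theta_1$, and, where they appear, on $s$ or on the given analytic function. They never depend on $n$, $\kappa$ or the array.

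The log likelihood ratio below is $\kappa$ times a Bregman divergence with Hessian $V^{-1}$. Hence
\begin{equation}\label{eq:quad}
c\kappa|y-\theta|^2\le\log\frac{f(y\mid y)}{f(y\mid\theta)}\le C\kappa|y-\theta|^2,\qquad y,\theta\in\Theta_1 .
\end{equation}
For $\theta\in\Theta_1$ we also have $E_\theta|Y-\theta|^4\le C\kappa^{-2}$ and, by Chernoff's bound,
\begin{equation}\label{eq:tail}
P_\theta(|Y-\theta|>x)\le Ce^{-c\kappa x^2},\qquad0\le x\le\operatorname{diam}\Theta_1 .
\end{equation}
Put $r=\sqrt{(\log n)/\kappa}$ and
$$\cE=\{|Y_i-\theta_i|\le C_1r\ \text{ for all } i\}.$$
Choose $C_1$ so that each of these $n$ inequalities fails with probability at most $n^{-2}$. Then $P(\cE)\ge1-1/n$. By A3, all the $Y_i$ lie in $\Theta_1$ on $\cE$. We write $E[X;\cE]$ for $E(X1_{\cE})$.

Tile $\mathbb R^d$ by cubes of side $r$, and let $N$ be the number of cubes that contain some $\theta_i$. Thus $N$ counts the clearly distinguishable parameter values. Define
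$$D=N(\log n)^d,\qquad\eps_n=\sqrt{D/n}+D/n .$$
Since $N\le Cr^{-d}$ and $N\le n$,
\begin{equation}\label{eq:D}
D\le C(\kappa\log n)^{d/2},\qquad D\le n(\log n)^d .
\end{equation}

\subsection{The GMLE and the sample mean of a statistic}

Let $g$ satisfy $E_\theta g^2(Y)<\infty$ for all $\theta\in\Omega$. Put $\gamma(\theta)=E_\theta g(Y)$ and
$$\rho_\theta(y)=g(y)-\gamma(\theta)-\nabla\gamma(\theta)\cdot(y-\theta).$$
Then $E_\theta\rho_\theta=0$. Since $\operatorname{Cov}_\theta(Y,g)=V\nabla\gamma/\kappa$,
$$E_\theta\rho_\theta^2=\operatorname{Var}_\theta g-\kappa^{-1}\nabla\gamma^TV\,\nabla\gamma ,$$
which is the excess of the variance over the Cram\'er--Rao bound. Let $\tau^2(g)$ be its supremum over $\Theta_1$.

The following lemma uses the usual gradient conditions for a GMLE (Lindsay, 1995), which also underlie the two identities of GR. Put
$$\omega_i(\theta)=\frac{f(Y_i\mid\theta)}{nf_{\hat G}(Y_i)},$$
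so that $n\omega_i\,d\hat G$ is the posterior distribution given $Y_i$.

\begin{lemma}\label{lem:rep}
On $\cE$ a GMLE exists. Every GMLE satisfies $\sum_i\omega_i\le1$ on $\Omega$, and
\begin{equation}\label{eq:score}
\sum_i\omega_i(\theta)=1,\qquad\sum_i\omega_i(\theta)Y_i=\theta\qquad\text{for $\hat G$-almost all }\theta .
\end{equation}
Consequently $\hat G(\Theta_1)=1$, and
\begin{equation}\label{eq:rep}
\frac1n\sum_ig(Y_i)-\gamma_{\hat G}=\int\sum_i\omega_i(\theta)\rho_\theta(Y_i)\,d\hat G(\theta).
\end{equation}
\end{lemma}

\begin{proof}
The functions $f(Y_i\mid\cdot)$ are continuous and have compact upper level sets. By vague compactness, the likelihood has a maximum over sub-probability measures, and a maximizer must have mass one.

Differentiating the log likelihood in the direction of a point mass gives $\sum_i\omega_i\le1$. The $\hat G$-integral of this sum is one, so the sum equals one almost everywhere. At such a point it is maximal, and its gradient in $\beta$, which is $\kappa\sum_i\omega_i(\theta)(Y_i-\theta)$, vanishes. This proves \eqref{eq:score}, and shows that $\hat G$ is carried by the convex hull of the $Y_i$. Equation \eqref{eq:rep} follows from \eqref{eq:score} and $\int\omega_i\,d\hat G=1/n$.
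\end{proof}

From now on $\hat G$ is any GMLE on $\cE$, and is arbitrary outside $\cE$.

\begin{theorem}\label{thm:main}
Assume A1--A3. For every array and every $g$ as above,
$$E\Bigl[\,\Bigl|\gamma_{\hat G}-\frac1n\sum_ig(Y_i)\Bigr|\,;\,\cE\Bigr]\le C\,\tau(g)\,\eps_n .$$
\end{theorem}

For affine $g$ we have $\tau(g)=0$, and we recover the identity of GR for the mean. The idea of the proof is that if the right side of \eqref{eq:rep} were large, then tilting each component of $f_{\hat G}$ by $\rho_\theta$ would raise the likelihood by more than chance allows.

\begin{proof}
By homogeneity it suffices to obtain the bound $C\eps_n$ when $\tau(g)\le1$.

\emph{Step 1: splitting the residual.} Fix $\theta_0\in\Theta_1$. The function $\theta\mapsto E_\theta\rho_{\theta_0}$ differs from $\gamma$ by an affine function. Differentiate it twice at $\theta_0$, and use
$$|\nabla^2_\theta f(y\mid\theta)|\le C\kappa\,(1+\kappa|y-\theta|^2)f(y\mid\theta).$$
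The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hess}
|\nabla^2\gamma|\le C\kappa\quad\text{on }\Theta_1 .
\end{equation}
For $y,\theta\in\Theta_1$ write $\rho_\theta(y)=w(y)+b_\theta(y)$, where
$$w(y)=g(y)-\gamma(y),\qquad b_\theta(y)=\gamma(y)-\gamma(\theta)-\nabla\gamma(\theta)\cdot(y-\theta).$$
By \eqref{eq:hess}, $|b_\theta(y)|\le C\kappa|y-\theta|^2$. So by \eqref{eq:tail} there is a constant $t_0>0$ such that, for all $\theta\in\Theta_1$,
\begin{equation}\label{eq:mom}
E_\theta\bigl[b_\theta^2e^{2t_0|b_\theta|};\,Y\in\Theta_1\bigr]\le C,\qquad E_\theta\bigl[w^2;\,Y\in\Theta_1\bigr]\le C .
\end{equation}
We take $t_0$ so small that $t_0|b_\theta(y)|$ is also at most half of the left side of \eqref{eq:quad}.

\emph{Step 2: tilting.} Fix $t$ with $0<|t|\le t_0$. Put $\tilde w=w1\{|tw|\le1\}$ and $\tilde\rho_\theta=\tilde w+b_\theta$. Then
\begin{equation}\label{eq:trunc}
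|t\rho_\theta-t\tilde\rho_\theta|\le t^2w^2\quad\text{on }\Theta_1 .
\end{equation}
For a distribution $G$ on $\Theta_1$ define
$$q_G(y)=\int e^{t\tilde\rho_\theta(y)}f(y\mid\theta)\,dG(\theta),\qquad y\in\Theta_1 .$$
The function $\phi(x)=e^x-1-x$ is convex. So for $|x|\le1$,
$$\phi(x+z)\le\tfrac12\phi(2x)+\tfrac12\phi(2z)\le Cx^2+z^2e^{2|z|}.$$
Together with \eqref{eq:trunc} and $1+x+x^2>0$, this gives, on the whole sample space,
$$e^{t\tilde\rho_\theta}1_{\Theta_1}\le1+t\rho_\theta+t^2\rho_\theta^2+Ct^2\bigl(w^2+b_\theta^2e^{2t_0|b_\theta|}\bigr)1_{\Theta_1}.$$
Take expectations under $\theta$, and use $E_\theta\rho_\theta=0$ and \eqref{eq:mom}. We obtain
\begin{equation}\label{eq:mass}
\int_{\Theta_1}q_G\,d\mu\le1+Ct^2 .
\end{equation}

\emph{Step 3: comparing likelihoods.} Let $S$ denote the left side of \eqref{eq:rep}, and let $\bar f=f_{G^n}$. Apply \eqref{eq:trunc}, and then Jensen's inequality to each posterior distribution. On $\cE$,
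\begin{align}
ntS&\le t^2\sum_iw^2(Y_i)+\sum_i\log\frac{q_{\hat G}(Y_i)}{f_{\hat G}(Y_i)}\notag\\
&\le t^2\sum_iw^2(Y_i)+\sum_i\log\frac{q_{\hat G}(Y_i)}{\bar f(Y_i)} .\label{eq:jensen}
\end{align}
The second inequality holds because the likelihood of $\hat G$ is at least that of $G^n$.

Lemma \ref{lem:reduce} in the Appendix provides a non-random set $\cY_0\subset\Theta_1$, containing the balls of radius $C_1r$ about the $\theta_i$, and a non-random class $\cU$ of functions equal to one outside $\cY_0$. For every $G$ on $\Theta_1$, some $u\in\cU$ satisfies
\begin{equation}\label{eq:sandwich}
\Bigl(1+\frac1n\Bigr)^{-1}\frac{q_G}{\bar f}\ \le\ u\ \le\ \Bigl(1+\frac1n\Bigr)\frac{q_G}{\bar f}+\frac1n\qquad\text{on }\cY_0 .
\end{equation}
By Lemmas \ref{lem:lr} and \ref{lem:reduce}, the variable
$$Z=\sup_{u\in\cU}\sum_i\{\log u(Y_i)-Eu(Y_i)+1\}$$
is non-negative and $EZ\le CD$.

Now $\sum_if(\cdot\mid\theta_i)=n\bar f$, and $\int_{\cY_0}\bar f\,d\mu\ge1-n^{-2}$. Hence, by \eqref{eq:mass}, every fixed $u$ that satisfies \eqref{eq:sandwich} for some $G$ has
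$$\sum_i\{Eu(Y_i)-1\}=n\int_{\cY_0}(u-1)\bar f\,d\mu\le3+Cnt^2 .$$
Substituting in \eqref{eq:jensen}, we get on $\cE$
$$ntS\le t^2\sum_iw^2(Y_i)+Z+4+Cnt^2 .$$
The right side is non-negative, and by \eqref{eq:mom} its expectation over $\cE$ is at most $C(nt^2+D)$. Using both signs of $t$,
$$E[\,|S|;\cE]\le C\Bigl(|t|+\frac D{n|t|}\Bigr).$$
Take $|t|=\min(t_0,\sqrt{D/n})$.
\end{proof}

\subsection{Efficiency for analytic functions}

Define the remainder
$$R_n(\eta)=\eta_{\hat G}-\eta_{G^n}-L_n(\eta).$$
It is linear in $\eta$. We first bound it for polynomials.

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial of degree $j\le\kappa$ whose partial derivatives of order $k$ are bounded by $M_k$ on $\Theta_1$. Then
$$E[\,|R_n(Q)|;\cE]\le C\eps_n\Bigl\{\sum_{k=2}^j\frac{M_k^2}{k!}\Bigl(\frac C\kappa\Bigr)^k\Bigr\}^{1/2}.$$
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_\kappa$ be the observations whose average is $Y$, and consider the U-statistic
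$$U=\sum_{k=0}^j\frac1{k!}\binom\kappa k^{-1}\sum_{l_1<\dots<l_k}\nabla^kQ(\theta)[X_{l_1}-\theta,\dots,X_{l_k}-\theta].$$
It is symmetric, it is affine in each $X_l$, and it equals $Q(x)$ when all the $X_l$ equal $x$. These properties determine it, so it does not depend on $\theta$. By sufficiency, neither does $g(Y)=E(U\mid Y)$. Also $E_\theta g=Q(\theta)$.

The terms with $k\le1$ add up to $Q(\theta)+\nabla Q(\theta)\cdot(Y-\theta)$. So $\rho_\theta$ is the conditional expectation of the sum of the other terms, which are orthogonal under $\theta$. Since $k!\binom\kappa k\ge(\kappa/e)^k$,
$$\tau^2(g)\le\sum_{k=2}^j\frac{C^kM_k^2}{(k!)^2\binom\kappa k}\le\sum_{k=2}^j\frac{M_k^2}{k!}\Bigl(\frac C\kappa\Bigr)^k .$$
Finally,
$$R_n(Q)=\Bigl\{Q_{\hat G}-\frac1n\sum_ig(Y_i)\Bigr\}+\frac1n\sum_i\rho_{\theta_i}(Y_i).$$
Theorem \ref{thm:main} bounds the first term. The second has mean zero and standard deviation at most $\tau(g)n^{-1/2}\le\tau(g)\eps_n$.
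\end{proof}

\begin{theorem}\label{thm:analytic}
Assume A1--A3, and let $\eta$ be real analytic in a neighborhood of $\Theta_1$. For every array,
$$\sqrt{n\kappa}\;E[\,|R_n(\eta)|;\cE]\le C\Bigl(\sqrt{\frac D\kappa}+\frac D{\sqrt{n\kappa}}\Bigr).$$
\end{theorem}

\begin{proof}
A function holomorphic near a compact convex subset of $\mathbb C^d$ is, on that subset, within $Ce^{-cj}$ of a polynomial of degree $j$ (Siciak, 1962). Apply this to a small closed complex neighborhood of $\Theta_1$, and call the polynomial $Q$. Cauchy's estimates give $M_k\le C^kk!$ and $|\nabla(\eta-Q)|\le Ce^{-cj}$ on $\Theta_1$.

Take $j=\lfloor c'\kappa\rfloor$, with $c'$ small. The sum in Lemma \ref{lem:poly} is at most $\sum_{k=2}^jk!(C/\kappa)^k$. Each of these terms is at most half of the preceding one, so the sum is at most $C\kappa^{-2}$. Therefore
$$E[\,|R_n(\eta)|;\cE]\le C\eps_n/\kappa+Ce^{-c\kappa}.$$
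By A3, the last term is at most $C\kappa^{-1}n^{-1/2}\le C\eps_n/\kappa$.
\end{proof}

\begin{corollary}\label{cor:eff}
Under the conditions of Theorem \ref{thm:analytic} with $d=1$, for every array,
$$\sqrt{n\kappa}\;E[\,|R_n(\eta)|;\cE]\le C\Bigl\{\Bigl(\frac{\log n}\kappa\Bigr)^{1/4}+\Bigl(\frac{\log n}n\Bigr)^{1/2}\Bigr\}.$$
Hence $\eta_{\hat G}$ is efficient if $n\to\infty$ and $\kappa/\log n\to\infty$. In that case, uniformly over arrays with $\sigma_n$ bounded away from zero,
$$\sqrt{n\kappa}\,(\eta_{\hat G}-\eta_{G^n})/\sigma_n\Rightarrow N(0,1).$$
\end{corollary}

\begin{proof}
Use \eqref{eq:D} and $P(\cE)\ge1-1/n$. The variable $n\kappa L_n(\eta)$ is a sum of $n\kappa$ independent centered variables with bounded third moments, so the Berry--Esseen theorem applies.
\end{proof}

\subsection{Finite smoothness and the threshold for efficiency}

In this subsection $d=1$. Let $\cH^s$ be the unit H\"older ball of order $s$ on the line. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by one, and the last of them is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant one. The next theorem has the supremum inside the expectation, so it describes the signed measure $\hat G-G^n$ as a whole.

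\begin{theorem}\label{thm:holder}
Assume A1--A3, $d=1$ and $s>5/2$. For every array,
$$E\Bigl[\sup_{\eta\in\cH^s}|R_n(\eta)|\,;\,\cE\Bigr]\le C(\kappa\log n)^{-s/2}+Cn^{-c}(n\kappa)^{-1/2},$$
and $E\sup_{\eta\in\cH^s}|L_n(\eta)|\le C(n\kappa)^{-1/2}$.
\end{theorem}

\begin{proof}
Take a compact interval that contains $\Theta_1$ in its interior, and let $T_m$ be its Chebyshev polynomials. On this interval each $\eta\in\cH^s$ has an expansion $\sum_ma_mT_m$, with $|a_m|\le Cm^{-s}$ for $m\ge1$. Its de la Vall\'ee-Poussin mean has the form $Q=\sum_{m<2j}v_ma_mT_m$, where $0\le v_m\le1$, and $v_m=1$ for $m\le j$. By Jackson's theorem, $|\eta-Q|\le Cj^{-s}$. See DeVore and Lorentz (1993).

In a complex neighborhood of $\Theta_1$ we have $|T_m(z)|\le e^{Cm|\operatorname{Im}z|}$. Cauchy's estimate with radius $ck/m$ gives $|T_m^{(k)}|\le(Cm)^k$ on $\Theta_1$, for $1\le k\le m$. Hence
$$E|L_n(T_m)|\le Cm(n\kappa)^{-1/2}.$$
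Since $\sum m^{1-s}<\infty$, the last assertion follows. By Lemma \ref{lem:poly}, for $m\le\kappa$,
$$E[\,|R_n(T_m)|;\cE]\le C\eps_n\frac{m^2}\kappa e^{Cm^2/\kappa}.$$
On $\cE$, simultaneously for all $\eta\in\cH^s$,
$$|R_n(\eta)|\le Cj^{-s}+C\sum_{m>j}m^{-s}|L_n(T_m)|+C\sum_{2\le m<2j}m^{-s}|R_n(T_m)| .$$
So, if $2j\le\kappa$, the expectation in the theorem is at most
\begin{equation}\label{eq:three}
Cj^{-s}+Cj^{2-s}(n\kappa)^{-1/2}+C\frac{\eps_n}\kappa e^{Cj^2/\kappa}\sum_{1\le m<2j}m^{2-s}.
\end{equation}

Put $a=\{\min(s,11/4)-5/2\}/2\in(0,1/8]$ and $\delta=a/(8s)$. Choose $j=\lceil c'\sqrt{\kappa\log n}\,\rceil$, with $c'$ so small that the exponential in \eqref{eq:three} is at most $Cn^\delta$. By A3, $2j\le\kappa$. The sum in \eqref{eq:three} is at most $C(\kappa\log n)^{1/4-a}$, and by \eqref{eq:D}, $\eps_n\le C\kappa^{1/4}n^{-1/2}\log n$. Thus the last two terms of \eqref{eq:three} are at most
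$$Cn^{2\delta}\kappa^{-a}(n\kappa)^{-1/2}.$$
If $\kappa\ge n^{1/(2s)}$, this is at most $Cn^{-2\delta}(n\kappa)^{-1/2}$. If $\kappa<n^{1/(2s)}$, it is at most
$$Cn^{2\delta-1/2}\le Cn^{-1/4}(\log n)^{-s/2}\le C(\kappa\log n)^{-s/2}.\qedhere$$
\end{proof}

No estimator can avoid the first term in Theorem \ref{thm:holder}, even if it is designed for one known function.

\begin{theorem}\label{thm:lower}
Assume A1--A3, $d=1$ and $s>5/2$. There is an $\eta\in\cH^s$, depending on $n$ and $\kappa$, with the following property. For every estimator $\tilde\eta$ there is an array for which $L_n(\eta)=0$ and
$$P\bigl(|\tilde\eta-\eta_{G^n}|\ge c(\kappa\log n)^{-s/2}\bigr)\ge1/3 .$$
\end{theorem}

\begin{proof}
Let $\theta_0$ be an interior point of $\Theta$. Put $k=\lceil\log n\rceil$ and $h=c'/\sqrt{\kappa k}$. Let $G_+$ and $G_-$ be the distributions of $\theta_0+hJ$, where $J\sim B(k,1/2)$ is conditioned to be even or odd, respectively. By A3 both are carried by $\Theta$, and
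$$f_{G_+}-f_{G_-}=2^{1-k}\sum_{l=0}^k(-1)^l\binom klf(\cdot\mid\theta_0+lh).$$
For complex $z$ in a small fixed disc about $\theta_0$,
$$\int|f(y\mid z)|\,d\mu(y)=\exp\bigl\{\kappa[\psi(\operatorname{Re}\beta(z))-\operatorname{Re}\psi(\beta(z))]\bigr\}\le e^{C\kappa|\operatorname{Im}z|^2}.$$
Cauchy's formula with radius $\sqrt{k/\kappa}$, which is small by A3, gives $\int|\partial_\theta^kf|\,d\mu\le(C\sqrt{\kappa k})^k$ for $\theta\in[\theta_0,\theta_0+kh]$. A difference of order $k$ is, up to sign, $h^k$ times an average of derivatives of order $k$. Hence, for small $c'$,
$$\int|f_{G_+}-f_{G_-}|\,d\mu\le(Cc')^k\le n^{-2}.$$

Draw the $\theta_i$ independently from $G_+$, or independently from $G_-$. The two resulting distributions of the data are at total variation distance at most $1/(2n)\le1/6$. The function
$$\eta(\theta)=c''h^s\cos\bigl(\pi(\theta-\theta_0)/h\bigr)$$
belongs to $\cH^s$ for small $c''$. Under $G_\pm$ we have $\eta_{G^n}=\pm c''h^s$ and $L_n(\eta)=0$ with probability one. Regard the sign of $\tilde\eta$ as a test between the two cases. One of its error probabilities is at least $5/12$, and so the same is true for some fixed array.
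\end{proof}

\begin{corollary}\label{cor:holder}
Assume A1--A3, $d=1$, $s>5/2$ and $n\to\infty$. Over $\cH^s$ and over all arrays, the minimax rate in probability is
$$(n\kappa)^{-1/2}+(\kappa\log n)^{-s/2},$$
and the GMLE attains it. Estimators that are efficient uniformly over $\cH^s$ and over all arrays exist if and only if $n=o(\kappa^{s-1}(\log n)^s)$. In that case the GMLE is one of them.
\end{corollary}

\begin{proof}
For the lower bound $(n\kappa)^{-1/2}$, take $\eta$ with $\eta'(\theta_0)\ne0$, and compare the constant arrays $\theta_0$ and $\theta_0+c(n\kappa)^{-1/2}$. By \eqref{eq:quad}, their Kullback--Leibler divergence is at most $Cc^2$. The rest follows from Theorems \ref{thm:holder} and \ref{thm:lower}.
\end{proof}

\noindent{\bf Remark.} For analytic $\eta$, the order $\log n$ in Corollary \ref{cor:eff} cannot be lowered in general. Take Example 1 with $\Theta=[1/4,3/4]$ and $\eta(\theta)=1/\theta$. Define $G_\pm$ as above, with $\theta_0=1/4$, $k=\kappa+1$ and $h=1/(2k)$. Binomial probabilities are polynomials of degree $\kappa$, so $f_{G_+}=f_{G_-}$. On the other hand,
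$$|\eta_{G_+}-\eta_{G_-}|\ge2^{1-k}k!\,h^k\ge(4e)^{-k}.$$
This exceeds $n^{-1/4}$ when $\kappa\le c\log n$. For arrays drawn from $G_\pm$ we have $\eta_{G^n}=\eta_{G_\pm}+O_P(n^{-1/2})$. So in this range no estimator is even uniformly $\sqrt n$-consistent.

\subsection{Inefficiency in higher dimensions}

Up to logarithms, Theorem \ref{thm:analytic} replaces the condition $n=o(\kappa)$ of ordinary maximum likelihood by $N=o(\kappa)$. An interval has room for only about $\sqrt\kappa$ distinguishable values, so for $d=1$ the condition holds automatically. We now show that it reflects a real limitation of the GMLE.

Let $Y_i\sim N(\theta_i,I_d/\kappa)$, $\Theta=[0,1]^d$ and $\eta(\theta)=|\theta|^2$. The unbiased estimator $\tilde\eta=n^{-1}\sum|Y_i|^2-d/\kappa$ equals $\eta_{G^n}+L_n(\eta)+O_P(\kappa^{-1}n^{-1/2})$, so it is efficient as $\kappa\to\infty$. Put $\Delta=\eta_{\hat G}-\tilde\eta$.

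\begin{theorem}\label{thm:dim}
In this model, under A3, $\Delta\ge0$ on $\cE$. Moreover, there is an integer $A$ such that the following hold.

(i) Let $n=Nm$, and let the array consist of $m$ copies of each of $N$ points, at mutual distances at least $A\sqrt{\log(n\kappa)/\kappa}$. Then
$$P\bigl(\sqrt{n\kappa}\,\Delta\ge c\sqrt{N/\kappa}\,\bigr)\ge1-C/N .$$

(ii) Let $d=2$ and $\kappa=An$, and let the array be a square grid with spacing $n^{-1/2}$. Then
$$P\bigl(\sqrt{n\kappa}\,\Delta\ge A^{-1/2}\bigr)\ge1/2 .$$
\end{theorem}

By (i), Theorem \ref{thm:analytic} is sharp up to logarithmic factors. For $d\ge3$ we may take $n=N$ of order $(\kappa/\log\kappa)^{d/2}$, and then the GMLE misses the rate $(n\kappa)^{-1/2}$ by a power of $\kappa$. By (ii), it is not always efficient for $d=2$.

\begin{proof}
We work on $\cE$. Put $v(\theta)=\sum_i\omega_i(\theta)|Y_i-\theta|^2$. For $g(y)=|y|^2-d/\kappa$, equation \eqref{eq:rep} gives
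$$\Delta=\int\{d/\kappa-v(\theta)\}\,d\hat G(\theta).$$
At $\hat G$-almost every $\theta$, the function $\sum_i\omega_i$ is maximal. So its Laplacian, $\kappa^2v(\theta)-d\kappa$, is not positive there. Thus the integrand is non-negative. Also $\omega_i(Y_i)\le1$ by Lemma \ref{lem:rep}, and therefore
\begin{equation}\label{eq:omega}
\omega_i(\theta)\le e^{-\kappa|Y_i-\theta|^2/2}.
\end{equation}

(i) Let $x_1,\dots,x_N$ be the points, and let $B_1,\dots,B_N$ be their Voronoi cells. By \eqref{eq:score}, $v(\theta)\le\sum_i\omega_i(\theta)|Y_i-x_l|^2$ for $\hat G$-almost all $\theta$. Hence
$$\Delta\ge\sum_{l=1}^N\Bigl[\sum_i\Bigl(\frac d\kappa-|Y_i-x_l|^2\Bigr)\int_{B_l}\omega_i\,d\hat G\Bigr]_+ .$$
Take $A\ge\max(10,4C_1)$. If $\theta\in B_l$ and $\theta_i\ne x_l$, then $|Y_i-\theta|$ is at least a quarter of the stated separation. By \eqref{eq:omega}, $\omega_i(\theta)\le(n\kappa)^{-3}$. Since $\int\omega_i\,d\hat G=1/n$, replacing each $\int_{B_l}\omega_i\,d\hat G$ by $n^{-1}1\{\theta_i=x_l\}$ changes the right side by at most $C(n\kappa)^{-2}$. Thus
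$$\Delta\ge\frac1{n\kappa}\sum_{l=1}^N(dm-\chi_l)_+-\frac C{(n\kappa)^2},$$
where the variables $\chi_l=\kappa\sum_{i:\theta_i=x_l}|Y_i-x_l|^2$ are independent $\chi^2_{dm}$. Each summand has mean at least $c\sqrt m$ and variance at most $2dm$. Chebyshev's inequality and $P(\cE)\ge1-1/N$ give the assertion.

(ii) By \eqref{eq:score}, $v=\frac12\sum_{i\ne l}\omega_i\omega_l|Y_i-Y_l|^2$ almost everywhere. One of $Y_i$ and $Y_l$ is at distance at least $|Y_i-Y_l|/2$ from $\theta$. So \eqref{eq:omega} gives $\omega_i\omega_l\le(\omega_i+\omega_l)e^{-\kappa|Y_i-Y_l|^2/8}$, and
$$\kappa\int v\,d\hat G\le\frac1n\sum_{i\ne l}\kappa|Y_i-Y_l|^2e^{-\kappa|Y_i-Y_l|^2/8}.$$
Here $\sqrt\kappa(Y_i-Y_l)\sim N(\sqrt A\,z,2I_2)$ for a non-zero $z\in\mathbb Z^2$. The expectation of the right side is therefore at most $C\sum_{z\ne0}e^{-cA|z|^2}$, which is below $1/10$ for large $A$. With probability at least $9/10-1/n$ we then have $\kappa\Delta\ge2-1=1$.
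\end{proof}

\section{Confidence interval for $\eta_{G^n}$}

Let $d=1$, let $\eta$ be analytic near $\Theta_1$, and let $n\to\infty$ and $\kappa/\log n\to\infty$. Put $\hat\sigma^2=\int(\eta')^2V\,d\hat G$. The function $(\eta')^2V$ is analytic, so by Corollary \ref{cor:eff}, $\hat\sigma^2-\sigma_n^2\to0$ in probability, uniformly over arrays. With $z_{1-\alpha/2}$ the normal quantile, the interval
$$\eta_{\hat G}\pm z_{1-\alpha/2}\,\frac{\hat\sigma}{\sqrt{n\kappa}}$$
therefore covers $\eta_{G^n}$ with probability tending to $1-\alpha$, uniformly over arrays with $\sigma_n$ bounded away from zero.

By conditioning, the same is true when the $\theta_i$ are random, with any joint distribution on such arrays. So it is also a prediction interval for the realized mean of the $\eta(\theta_i)$, the quantity studied by Zhang (2005).

GR suggest using their interval for the mixture mean $\eta_G$ as a conservative interval for $\eta_{G^n}$. An interval for $\eta_G$ must allow for the sampling of the $\theta_i$, so its length is at least of order $n^{-1/2}$ when $\eta(\theta)$ has positive variance. In the present range, the interval above is shorter by a factor of order at least $\sqrt\kappa$.

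\section{Appendix}

The first lemma bounds a maximal log likelihood ratio by a dimension, with no logarithmic loss. Its proof uses the offset symmetrization of Liang et al.\ (2015), and the following contraction inequality (Meir and Zhang, 2003). Let $\mathcal V$ be a bounded subset of $\mathbb R^n$, let $H$ be a bounded function on it, and let $\xi_i$ be independent random signs. If $\varphi$ is $K$-Lipschitz on the range of the coordinates, then
$$E\sup_{v\in\mathcal V}\Bigl\{H(v)+\sum_i\xi_i\varphi(v_i)\Bigr\}\le E\sup_{v\in\mathcal V}\Bigl\{H(v)+K\sum_i\xi_iv_i\Bigr\}.$$

\begin{lemma}\label{lem:lr}
Let $Y_1,\dots,Y_n$ be independent, and let $A\ge1$. Let $\cY_0$ be a set partitioned into at most $M$ cells. Let $W$ be a linear space of functions on $\cY_0$ that contains the constants and has dimension at most $M$. Let $\cU$ consist of the positive $u\in W$ with $\sup_Iu\le A\inf_Iu$ on every cell $I$, extended by one outside $\cY_0$. Then
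$$Z=\sup_{u\in\cU}\sum_i\{\log u(Y_i)-Eu(Y_i)+1\}$$
is non-negative, and $EZ\le C_AM$, where $C_A$ depends only on $A$.
\end{lemma}

\begin{proof}
The function $u=1$ shows that $Z\ge0$. Choose $B\ge2$ such that $2\log(Am)\le m/2$ for all $m\ge B$. Given $u$, call a cell \emph{high} if $\inf_Iu\ge B$, and \emph{low} otherwise. We split the sum that defines $Z$ according to cells.

Let $n_I$ be the number of observations in $I$, and let $\nu_I=En_I$. Cells with $\nu_I=0$ can be ignored. A high cell with $\inf_Iu=m$ contributes at most $n_I\log(Am)-\nu_Im/2$. This is not positive if $n_I\le2\nu_I$. Otherwise, use
$$\log(Am)=\log\frac{2An_I}{\nu_I}+\log\frac{\nu_Im}{2n_I}\le\frac{2An_I}{\nu_I}+\frac{\nu_Im}{2n_I}.$$
The contribution is then at most $2An_I^2/\nu_I\le8A(n_I-\nu_I)^2/\nu_I$. The last bound is free of $u$, and $\operatorname{Var}n_I\le\nu_I$. So the high cells contribute at most $8AM$ to $EZ$.

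Let $F$ be the union of the low cells, and put $v=(u-1)1_F$. Its values lie in $[-1,AB]$. There is an $a>0$, depending only on $A$, such that $\log(1+x)\le x-2ax^2$ on this interval. Let $Y_i'$ be independent copies of the $Y_i$. Write $v_i=v(Y_i)$, $v_i'=v(Y_i')$ and $\varphi(x)=x-ax^2$. By Jensen's inequality, the low cells contribute to $EZ$ at most
$$E\sup_v\sum_i(v_i-2av_i^2-v_i')=E\sup_v\sum_i\bigl\{\varphi(v_i)-\varphi(v_i')-av_i^2-av_i'^2\bigr\}.$$
Exchange $Y_i$ and $Y_i'$ according to the signs $\xi_i$, and then apply the contraction inequality. With $K$ the Lipschitz constant of $\varphi$ on $[-1,AB]$, the last display is at most
$$2E\sup_v\sum_i\{\xi_i\varphi(v_i)-av_i^2\}\le2E\sup_v\sum_i\{K\xi_iv_i-av_i^2\}\le\frac{K^2}{2a}\,E\max_F|\Pi_F\xi|^2 .$$
Here $F$ ranges over the at most $2^M$ unions of cells, and $\Pi_F$ is the orthogonal projection on the space of vectors $\bigl((h1_F)(Y_i)\bigr)_{i\le n}$, $h\in W$. Its rank is at most $M$.

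Let $\zeta$ be an independent standard normal vector. Given the $Y_i$,
$$Ee^{|\Pi_F\xi|^2/4}=Ee^{\xi\cdot\Pi_F\zeta/\sqrt2}\le Ee^{|\Pi_F\zeta|^2/4}\le2^{M/2}.$$
Hence $E\max_F|\Pi_F\xi|^2\le4\log(2^M2^{M/2})=6M\log2$.
\end{proof}

\begin{lemma}\label{lem:reduce}
In the notation of the proof of Theorem \ref{thm:main}, fix $t$ with $0<|t|\le t_0$. There is a non-random class $\cU$ as in Lemma \ref{lem:lr}, with $M\le CD$ and $A\le C$, that has the following properties. The set $\cY_0$ lies in $\Theta_1$ and contains the balls of radius $C_1r$ about the $\theta_i$. For every distribution $G$ on $\Theta_1$, some $u\in\cU$ satisfies \eqref{eq:sandwich}.
\end{lemma}

\begin{proof}
Let $\cY_0$ be the union of the cubes of the tiling that meet one of these balls. There are at most $CN$ such cubes, and by A3 they lie in $\Theta_1$. Every $y\in\cY_0$ is within $Cr$ of some $\theta_i$. By \eqref{eq:quad},
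$$\bar f(y)\ge n^{-1}f(y\mid\theta_i)\ge n^{-C}f(y\mid y).$$
By \eqref{eq:quad} and the choice of $t_0$, both $f(y\mid\theta)$ and $e^{t\tilde\rho_\theta(y)}f(y\mid\theta)$ are at most $e^{1-c\kappa|y-\theta|^2}f(y\mid y)$, for $\theta\in\Theta_1$.

Fix one of the cubes, with center $x$, and let $y$ range over it. Call $\theta\in\Theta_1$ \emph{near} if $|\theta-x|\le C_2r$. If $C_2$ is large, the $\theta$ that are not near contribute at most $\bar f(y)/n$ to $q_G(y)$, and at most $\bar f(y)/n$ to $\bar f(y)$ itself.

The difference $b_\theta(y)-b_x(y)$ is affine in $y$, and so is $\log\{f(y\mid\theta)/f(y\mid x)\}$. Therefore
$$e^{t\tilde\rho_\theta(y)}f(y\mid\theta)=m(y)\,\alpha(\theta)\,e^{a(\theta)\cdot(y-x)},$$
where $\alpha(\theta)>0$ and
$$m(y)=f(y\mid x)e^{t\tilde w(y)+tb_x(y)},\qquad a(\theta)=\kappa\{\beta(\theta)-\beta(x)\}-t\{\nabla\gamma(\theta)-\nabla\gamma(x)\}.$$
For near $\theta$, \eqref{eq:hess} gives $|a(\theta)|\le C\kappa r$. So $|a(\theta)\cdot(y-x)|\le C\log n$.

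Let $e_k$ be the Taylor polynomial of the exponential of degree $k=\lceil C_3\log n\rceil$. For large $C_3$, we have $|e_k(z)-e^z|\le e^z/(2n)$ throughout this range of $z$. On the cube, define
$$u(y)=\frac1n+\frac{m(y)}{\bar f(y)}\int_{\rm near}\alpha(\theta)\,e_k\bigl(a(\theta)\cdot(y-x)\bigr)\,dG(\theta).$$
The second term approximates the near part of $q_G/\bar f$ with relative error at most $1/(2n)$. The remaining part of $q_G/\bar f$ is at most $1/n$. This proves \eqref{eq:sandwich}.

On each cube, $u-1/n$ is $m/\bar f$ times a polynomial of degree at most $k$. Hence, as $G$ varies, $u$ stays in one linear space that contains the constants and has dimension at most $CN(\log n)^d=CD$.

Finally, divide each cube into $\lceil\log n\rceil^d$ equal cells. There are at most $CD$ cells in all, and their side is at most $r/\log n=1/(\kappa r)$. Each of the following varies by at most a constant factor on a cell.
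\begin{itemize}
\item The function $e_k(a(\theta)\cdot(y-x))$ for near $\theta$, because $|a(\theta)|\le C\kappa r$.
\item The ratio $m(y)/f(y\mid x)$, because $|t\tilde w|\le1$ and $|\nabla b_x|\le C\kappa r$ on the cube.
\item The ratio $\bar f(y)/f(y\mid x)$, because up to a factor of two it is a positive mixture, over near $\theta$, of the functions $\exp\{\kappa(\beta(\theta)-\beta(x))\cdot(y-x)\}$.
\end{itemize}
The same is then true of $u$, which gives the required constant $A$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.2em}}
\item Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. {\it Econometrica} {\bf 77}, 489--536.
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Brown, L. D. (1986). {\it Fundamentals of Statistical Exponential Families}. IMS, Hayward, CA.
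\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} {\bf 39}, 1012--1041.
\item DeVore, R. A. and Lorentz, G. G. (1993). {\it Constructive Approximation}. Springer, Berlin.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\it Rev. Econ. Stud.} {\bf 82}, 991--1030.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Stat.} {\bf 16}, 5934--5954. arXiv:2107.09296.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. {\it Econometrica} {\bf 72}, 1295--1319.
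\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} {\bf 27}, 887--906.
\item Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. {\it Ann. Statist.} {\bf 12}, 1388--1399.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}, 221--253.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\it Proc. 28th Conference on Learning Theory}.
\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and Applications}. IMS, Hayward, CA.
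\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. {\it J. Mach. Learn. Res.} {\bf 4}, 839--860.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} {\bf 16}, 1--32.
\item Pfanzagl, J. (1993). Incidental versus random nuisance parameters. {\it Ann. Statist.} {\bf 21}, 1663--1691.
\item Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. {\it Trans. Amer. Math. Soc.} {\bf 105}, 322--357.
\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. {\it Proc. 36th International Conference on Machine Learning}.
\item Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. {\it Ann. Statist.} {\bf 33}, 2022--2041.
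\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. {\it Statist. Sinica} {\bf 19}, 1297--1318.
\item Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{list}

\end{document}
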